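# The Critical Order of Affinities for Spectral Matching of Correlated Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Point set matching can be posed as the search for a dense group in an $m$-uniform hypergraph on the candidate matches, and it has been analyzed as if the hyperedges were independent. In a matching problem they are all computed from the same measurements, so a larger $m$ brings no new data. We ask whether it still helps a spectral method. For two dense random graphs with correlation $\rho$, we show that the leading eigenvector of a column-weighted flattening of the affinity tensor recovers the matching exactly, for every fixed $\rho>0$, once $m$ is a large enough constant. Earlier guarantees for spectral matching require $\rho\to1$. Conversely, for graphs of density $1/2$ and smaller $m$, the leading eigenvectors of every centered $m$-way affinity are asymptotically orthogonal to the matching. For small $\rho$ the two results leave at most one order undecided, and that order is $(12+o(1))\rho^{-2}\log(1/\rho)$.

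## 1 Introduction

Many methods for matching two sets of $s$ points work on the $n=s^2$ candidate matches. They score small groups of candidates by how well each group preserves the relations among the points, and read the correspondence off a leading eigenvector. Leordeanu and Hebert [2] score pairs, and later methods score $m$-tuples [3, 4]. To explain the benefit of a larger $m$, Ghoshdastidar and Dukkipati [1] modeled the scores as a random hypergraph with independent hyperedges, in which the $\sqrt n$ correct matches form a planted group. They then studied the singular vectors of the flattened affinity tensor.

In that model, each increase in $m$ multiplies the number of independent observations by a factor of order $n$. Actual affinities are functions of one fixed set of measurements, a dependence noted for $m=2$ in [5]. This raises the following question. *If the measurements are held fixed, does a larger $m$ help the spectral method, and how large must $m$ be for a given amount of noise?* We study it for two standard kinds of data.

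**Example 1.** One observes two correlated Erdős–Rényi graphs of constant density, one of which has been relabeled.

**Example 2.** One observes two correlated Gaussian Wigner matrices, one of which has been relabeled. Taking signs reduces this to Example 1 and changes the correlation from $\rho$ to $\frac2\pi\arcsin\rho$.

For these data, the spectral guarantees known to us need vanishing noise. In the Gaussian case, aligning the two top eigenvectors tolerates $\sqrt{1-\rho^2}$ up to about $s^{-7/6}$ [6]. The method of Fan *et al.* [7], which uses all pairs of eigenvectors, tolerates $O(1/\log s)$. Constant noise has been handled by comparing combinatorial signatures [8, 9, 10]. Ding and Li [12] reach every constant correlation in polynomial time by guessing some correct matches and then iterating. Whether an eigenvector can reveal the matching at constant noise is not settled by these works.

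We obtain three results.

**(1)** For every fixed $\rho>0$, one eigenvector of a weighted flattening of constant order gives the exact matching. No seeds or refinement steps are used.

**(2)** Below an explicit order, no centered affinity has informative leading eigenvectors, even if one takes $o(n)$ of them.

**(3)** Both conditions are governed by the polynomial that counts unlabeled graphs by their edges. For small $\rho$ they determine the critical order to within one.

## 2 Planted matchings with shared measurements

Let $X,Y$ be symmetric $s\times s$ matrices with zero diagonal, and let $\pi$ be an unknown permutation. The pairs $(X_{ij},Y_{\pi(i)\pi(j)})$, $i<j$, are independent samples from a fixed law. Both coordinates are bounded, with mean $0$ and variance $1$, and their correlation is $\rho\in(0,1]$. This covers Example 1 after standardization. We speak of the *binary model* when the entries are $\pm1$.

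The nodes of the hypergraph are the $n=s^2$ pairs $(i,i')$. Two nodes $(i,i')$ and $(j,j')$ are *compatible* if $i\ne j$ and $i'\neq j'$. We identify vectors in $\mathbb R^n$ with $s\times s$ matrices. The correct matches then form a permutation matrix $\Pi$, and we write $z=\Pi/\sqrt s$ for the corresponding unit vector. Throughout, $r=m-1$, and $s\to\infty$ with $m$ and $\rho$ fixed.

### 2.1 Affinities and their flattening

An *$m$-way affinity* is a fixed function $F\not\equiv0$ of the measurements among $m$ candidates. For pairwise compatible nodes $u_a=(i_a,i'_a)$, it defines

$$A_{u_0\ldots u_r}=F\big((X_{i_ai_b})_{a<b},\,(Y_{i'_ai'_b})_{a<b}\big).$$

All other entries of $A$ are zero. We do not require $F$ to be symmetric. Let $\widehat A$ be the $n\times n^r$ flattening with rows indexed by $u_0$. Let $W$ be $\widehat A\widehat A^T$ with the entries at incompatible pairs set to zero.

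In the binary model, we call $F$ *centered* if it averages to zero over the $r$ signs $X_{i_0i_b}$, and also over the $r$ signs $Y_{i'_0i'_b}$, for all values of the remaining arguments. This is the analogue of centering an adjacency matrix.

### 2.2 The parity hypergraph

In the binary model, say that two compatible nodes disagree if $X_{ij}\ne Y_{i'j'}$. Place a hyperedge on $m$ compatible nodes when an even number of their pairs disagree. On correct matches this has probability $(1+\rho^{\binom m2})/2$, and on almost all other tuples it has probability $1/2$. The marginals are thus essentially those of the matching model in [1], but the hyperedges are strongly dependent. The $\pm1$ version of this affinity is centered. It is the parity tensor, in the sense of [13, 14], of the agreement graph.

## 3 Spectral matching algorithm and its consistency

A column of the flattening is a tuple $S$ of $r$ candidates, and it is most useful when all of them are correct. We therefore weight it by the evidence that its own measurements provide. The idea of favoring such pure columns appears in higher-order clustering [15].

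---

**Algorithm 1** Spectral matching with weighted columns

1. For each $r$-tuple $S$ of pairwise compatible nodes, set
$$\widehat A_{(i,i'),S}=\prod_{(a,b)\in S}X_{ia}Y_{i'b},\qquad \omega(S)=\prod_{\{(a,b),(a',b')\}\subset S}(1+\rho X_{aa'}Y_{bb'}).$$
2. Let $W$ be $\widehat A\operatorname{diag}(\omega)\widehat A^T$ with the entries at incompatible pairs set to zero.
3. Compute the eigenvector of $W$ with the largest eigenvalue.
4. Return the $s$ nodes at which it is largest in absolute value.

---

In the binary model, $\widehat A$ is the flattened parity tensor up to the signs of its columns, and $\omega\ge0$ is a likelihood ratio. Hence $W$ is the matrix of Section 2.1 for a centered affinity, obtained by absorbing $\sqrt\omega$ into the columns. By (2) below, $W$ is a sum of boundedly many Kronecker products of $s\times s$ matrices, which can be computed in time $O(s^{m+1})$.

### 3.1 Consistency and the critical order

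Let $\mathcal G_r$ be the set of unlabeled graphs on $r$ vertices, isolated vertices allowed, and let $e(H)$ be the number of edges of $H$. Define

$$\gamma_r=\sum_{H\in\mathcal G_r}\rho^{2e(H)},\qquad \Lambda_r=\rho^{4r}\gamma_r,\qquad \Gamma_r=\rho^2+\sum_{a=2}^r\Lambda_a. \tag{1}$$

**Theorem 1.** *Let $m\ge5$ and $\Lambda_{m-1}>400$. With probability $1-s^{-\omega(1)}$, the eigenvector in Algorithm 1 is a multiple of $\Pi+E$, where the operator norm of $E$ satisfies*

$$\|E\|\le\frac{5}{\sqrt{\Lambda_{m-1}}-10}+o(1)<\frac12 .$$

*Hence, almost surely, Algorithm 1 returns exactly the correct matches for all large $s$.*

Since $\Lambda_r\ge\rho^{4r}(1+\rho^2)^{\binom r2}/r!$, the condition holds for every $\rho>0$ once $m$ is large. For a concrete case, there are 1044 graphs on seven vertices, with $21/2$ edges on average. Convexity gives $\Lambda_7\ge1044\rho^{49}$, so $m=8$ suffices when $\rho\ge0.99$.

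Let $P_k$ denote the projection onto $k$ leading eigenvectors of $W$. Theorem 1 gives $\|P_1z\|^2>3/4$. At low orders the opposite holds, however the centered affinity is designed.

**Theorem 2.** *In the binary model, let $m\ge2$ and $\Gamma_{m-1}<1$. For every centered $m$-way affinity and every $k=o(n)$, we have $\mathsf E\|P_kz\|^2\to0$.*

The gap between the constants $1$ and $400$ costs little, because $\Lambda_r$ grows very quickly near the transition.

**Corollary 3.** *In the binary model, let $r_0$ be the least $r\ge1$ with $\rho^{4r}(1+\rho^2)^{\binom r2}\ge r!/4$, and put $m_0=r_0+1$. For all sufficiently small $\rho$, Theorem 1 applies to every $m>m_0$ and Theorem 2 applies to every $m<m_0$. As $\rho\to0$,*

$$m_0=(12+o(1))\,\rho^{-2}\log(1/\rho).$$

These results do not use the analysis in [1], whose Corollary 3 on matching rests on a lower bound for $\lambda_2(C_n)$ that does not hold. In the notation of that paper, the test vector $(1,-1)$ gives $\lambda_2(C_n)\le(p-q)^2n^{m/2}$, and so $\delta_n<0$.

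## 4 Analysis of the matching algorithm

We may assume that $\pi$ is the identity. The argument has four steps.

**(1)** We split $W$ into a rank-one signal and noise.

**(2)** We bound the noise, and its repeated action on $z$, with an absolute constant. This gives Theorem 1.

**(3)** We show that every centered affinity yields, to leading order, a sum of Kronecker products of matrices that multiply like free semicircular variables.

**(4)** When $\Gamma_r<1$, we represent the matching by a vector of finite norm in the limiting Hilbert space. This gives Theorem 2.

The lemmas and Corollary 3 are proved in the supplementary material.

### 4.1 Recovery above the critical order

A *cell* $g$ consists of a *base* $\{i,j\}$ of two distinct points and a set $I_g$ of $r$ further points, its *anchors*. Its *spokes* are the $2r$ pairs joining the base to the anchors. The *pairs of $g$* are its spokes and the pairs inside $I_g$. The base is not one of them.

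For $H\in\mathcal G_r$, let $\chi_H(X_I)$ be the sum of $\prod_{e\in H'}X_e$ over the copies $H'$ of $H$ on $I$, divided by the square root of the number of copies. For cells $g,h$, put

$$\phi(g,h)=\Big(\sum_{H\in\mathcal G_r}\rho^{e(H)}\chi_H(X_{I_g})\chi_H(Y_{I_h})\Big)\prod_{\text{spokes of }g}X_e\prod_{\text{spokes of }h}Y_e. \tag{2}$$

The bracket is the expansion of a likelihood ratio in signed subgraph counts, as in [11]. The principle that the number of graphs can offset the decay of $\rho^{e(H)}$ comes from [8, 10, 11].

Let $\psi(g,h)=\phi(g,h)-\mathbf 1[g=h]\,\mathsf E\phi(g,g)$. Define $N_{(i,i'),(j,j')}$ as the sum of $\psi(g,h)$ over cells $g$ with base $\{i,j\}$ and $h$ with base $\{i',j'\}$. It is zero for incompatible nodes. Finally, set $\sigma=s\binom sr\sqrt{\gamma_r}$.

**Lemma 4.** *The matrix of Algorithm 1 satisfies $W/(r!)^2=\theta zz^T+N+R$, where $\theta/\sigma\to\sqrt{\Lambda_r}$ and $\|R\|=\theta/s$.*

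Moments of $N$ are sums over the following objects. A *configuration* consists of one or two closed walks on $\{1,\ldots,s\}$, with $2p$ steps in total, and a cell based on each step. Cells at different steps are counted separately. The configuration is *admissible* if every spoke of every cell is a pair of some other cell. Two cells are *twins* if they have the same base and anchors, and no other cell has that base or contains one of those anchors.

**Lemma 5.** *For $r\ge4$ there is a constant $K=K(r)$ such that every admissible configuration has an integer defect $\Delta\ge0$ with these properties. It involves at most $p(r+1)+2-\Delta$ points, all but at most $K\Delta$ of its cells are twins, and its walks visit at least $p-K\Delta$ points.*

Departures from the twin structure therefore cost powers of $s$. Let $V_k$ be the $s\times s$ matrix obtained by applying $N^k$ to the identity matrix $I_s$, viewed as a vector.

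**Lemma 6.** *Let $r\ge4$ and $q=\lceil\log^2s\rceil$. With probability $1-s^{-\omega(1)}$, we have $\|N\|\le5\sigma$ and $\|V_k\|\le(5\sigma)^k$ for $1\le k\le q$.*

To deduce Theorem 1, work on this event. The top eigenvalue $\lambda$ of $\theta zz^T+N$ is at least $\theta-5\sigma$, and all the others are at most $5\sigma$. Thus

$$\epsilon:=\frac{5\sigma}{\lambda}\le\frac5{\sqrt{\Lambda_r}-5}+o(1)<\frac13.$$

The top eigenvector is proportional to $(\lambda-N)^{-1}z$, and hence to $I_s+E_0$ with $E_0=\sum_{k\ge1}\lambda^{-k}V_k$. For $k>q$ we use $\|V_k\|\le\|V_k\|_F\le\sqrt s\,(5\sigma)^k$. This gives

$$\|E_0\|\le\frac{\epsilon+\sqrt s\,\epsilon^{q}}{1-\epsilon}\le\frac5{\sqrt{\Lambda_r}-10}+o(1).$$

The eigen-gap is at least $\theta/2$. By the Davis–Kahan theorem, adding $R$ moves the unit eigenvector by $O(1/s)$. Since $\|I_s+E_0\|_F\le2\sqrt s$, this changes $E_0$ by $O(s^{-1/2})$ in Frobenius norm, which proves the bound on $E$. The diagonal entries of $I_s+E$ then exceed $1/2$, and all other entries are below $1/2$ in absolute value. The Borel–Cantelli lemma completes the proof. ∎

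### 4.2 Failure below the critical order

We now work in the binary model. Call a random $s\times s$ matrix $M$ *tame* if $\mathsf E\|M\|^k\le s^{o(1)}$ for every fixed $k$. Call it *small* if, in addition, $s^{-1}\mathsf E\|M\|_F^2=O(s^{-c})$ for some $c>0$. By Hölder's inequality and $s^{-1/2}\|M\|_F\le\|M\|$, a product of tame matrices is tame, and it is small if one factor is small.

Let $G$ be a graph with no isolated vertices, two ordered roots and $t$ other vertices. Let $\operatorname{aut}(G)$ count its automorphisms that fix both roots. Define a matrix with zero diagonal by

$$\Phi_G(X)_{ij}=\big(\operatorname{aut}(G)\,s^{t+1}\big)^{-1/2}\sum_{\iota}\prod_{e\in G}X_{\iota(e)},$$

where $\iota$ runs over the injective labelings that send the roots to $i$ and $j$.

For a graph $H$, let $\overline H$ be obtained by joining two nonadjacent roots to every vertex of $H$. Our *letters* are the single edge between two roots, written $\circ$, and the graphs $\overline H$ with $H\in\mathcal G_2\cup\dots\cup\mathcal G_r$. By (1), $\Gamma_r$ is the sum of $\rho^{2e(a)}$ over all letters $a$. We identify a word $w$ with the graph obtained by joining its letters in series, and set $\Phi_\emptyset=I_s$. If $H$ is a single vertex, then $\overline H$ is the word $\circ\circ$.

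**Lemma 7.** *Each $\Phi_w$ is tame. For a letter $a$ and a word $w$, the matrix*

$$\Phi_a\Phi_w-\Phi_{aw}-\mathbf 1[w=aw']\,\Phi_{w'}$$

*is small. For any two words, $\mathsf E\langle z,(\Phi_v(X)\otimes\Phi_w(Y))z\rangle\to\mathbf 1[v=w]\,\rho^{e(w)}$.*

The next lemma shows that these matrices account for every centered affinity.

**Lemma 8.** *For every centered $m$-way affinity there are a deterministic positive rescaling $\widetilde W$ of $W$ and real constants $c_{HH'}$, not all zero, such that*

$$\widetilde W=\sum_{H,H'\in\,\mathcal G_1\cup\dots\cup\mathcal G_r}c_{HH'}\,\Phi_{\overline H}(X)\otimes\Phi_{\overline{H'}}(Y)+\mathcal E.$$

*Here $\mathcal E$ is a sum of boundedly many Kronecker products, each with one tame and one small factor.*

To deduce Theorem 2, take the Hilbert space with an orthonormal basis $\delta_w$ indexed by words, and define

$$x_a\delta_w=\delta_{aw}+\mathbf 1[w=aw']\,\delta_{w'}.$$

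With respect to $\delta_\emptyset$, the $x_a$ are free semicircular variables [20]. Put $y_H=x_{\overline H}$, except that $y_H=x_\circ^2-1$ when $H$ is a single vertex. Define

$$T=\sum c_{HH'}\,y_H\otimes y_{H'},\qquad \eta=\delta_\emptyset\otimes\delta_\emptyset,\qquad \xi=\sum_w\rho^{e(w)}\,\delta_w\otimes\delta_w .$$

The hypothesis enters only through $\|\xi\|^2=\sum_{l\ge0}\Gamma_r^{\,l}<\infty$.

Applying Lemma 7 repeatedly, any fixed polynomial $Q$ in the $\Phi_a$ equals $\sum_w\langle Q(x)\delta_\emptyset,\delta_w\rangle\Phi_w$ plus a small matrix. We also have

$$n^{-1}\operatorname{tr}(M\otimes M')=s^{-2}\operatorname{tr}M\operatorname{tr}M',\qquad \langle z,(M\otimes M')z\rangle=s^{-1}\operatorname{tr}(MM'^T).$$

Both quantities tend to zero in $L^1$ if one factor is tame and the other is small. Since $\operatorname{tr}\Phi_w=0$ for $w\neq\emptyset$, Lemmas 7 and 8 give, for each fixed $l$,

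$$n^{-1}\operatorname{tr}\widetilde W^l\to\langle T^l\eta,\eta\rangle\ \text{ in probability},\qquad \mathsf E\langle z,\widetilde W^lz\rangle\to\langle T^l\eta,\xi\rangle .$$

The operator $T$ is bounded, so the method of moments applies. The eigenvalue distribution of $\widetilde W$ converges in probability to $\mu(B)=\langle\mathbf 1_B(T)\eta,\eta\rangle$. The expected spectral measure of $\widetilde W$ at $z$ converges to $\nu(B)=\langle\mathbf 1_B(T)\eta,\xi\rangle$. By the Cauchy–Schwarz inequality,

$$\nu(B)\le\|\xi\|\sqrt{\mu(B)}. \tag{3}$$

By [19, Corollary 3.6], the kernel projection of any element of the algebraic tensor product of two polynomial algebras in free semicircular variables has trace $0$ or $1$. So $\mu$ is either a point mass or has no atoms. The vector $T\eta=\sum c_{HH'}\delta_{\overline H}\otimes\delta_{\overline{H'}}$ is nonzero and orthogonal to $\eta$. Hence $\mu$ has positive variance, and therefore no atoms.

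Given $\epsilon\in(0,1)$, choose $t$ with $\mu([t,\infty))=\epsilon$. With probability tending to one, at least $\epsilon n/2$ eigenvalues of $\widetilde W$ exceed $t$, and these include the leading $k$. By (3),

$$\limsup\mathsf E\|P_kz\|^2\le\nu([t,\infty))\le\|\xi\|\sqrt\epsilon.$$

Letting $\epsilon\to0$ proves Theorem 2. ∎

In this proof, $\xi$ can be restricted to words in the letters that occur in $T$. For the unweighted parity tensor only one letter occurs, so the conclusion of Theorem 2 holds for it at every order whenever $\rho<1$. The weights in Algorithm 1 therefore cannot be dropped.

## 5 Concluding remarks

Higher-order affinities help spectral matching even though they add no data. A constant order makes a single eigenvector exact at any constant correlation, and for weak correlation we have located that order to within one.

Theorem 2 concerns the Euclidean overlap of leading eigenvectors, which is what perturbation arguments such as that of [1] rely on. It is not a computational lower bound, and it does not cover uncentered affinities. The results are asymptotic, and the required orders are too large for practical use. The exact transition for a fixed $m$ remains open, as do the cases of sparse graphs and geometric measurements.

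# Supplementary material

Below, $C$ denotes constants that depend only on $r$ and on the law of the measurements.

**Proof of Lemma 4**

The column of $\widehat A$ at $S$ depends only on the sets $I$ and $J$ of first and second coordinates in $S$. Each bijection $\tau:I\to J$ corresponds to $r!$ tuples $S$. Exactly $|\operatorname{Aut}H|$ bijections carry a given copy of $H$ on $I$ to a given copy on $J$, and there are $r!/|\operatorname{Aut}H|$ copies on each set. Hence

$$\frac1{r!}\sum_\tau\prod_{e\subset I}(1+\rho X_eY_{\tau(e)})=\sum_{H\in\mathcal G_r}\rho^{e(H)}\chi_H(X_I)\chi_H(Y_J).$$

So each entry of $W/(r!)^2$ is the sum of $\phi(g,h)$ over cells with the corresponding bases.

The $\chi_H$ are orthonormal, and $\mathsf E\chi_H(X_I)\chi_{H'}(Y_I)=\mathbf 1[H=H']\rho^{e(H)}$. Therefore

$$\mathsf E\phi(g,g)=\rho^{2r}\gamma_r,\qquad \mathsf E\phi(g,h)^2=\gamma_r\ \text{ if $g$ and $h$ share no pair}. \tag{4}$$

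Put $\kappa=\binom{s-2}r\rho^{2r}\gamma_r$ and $\theta=s\kappa$. The matrix $W/(r!)^2-N$ has entry $\kappa$ when $i\ne j$ and $\{i,j\}=\{i',j'\}$, and zero otherwise. It thus equals $\theta zz^T+R$, where $R/\kappa$ negates each coordinate $(i,i)$ and exchanges $(i,j)$ with $(j,i)$ for $i\ne j$. This gives $\|R\|=\kappa$, and clearly $\theta/\sigma\to\rho^{2r}\sqrt{\gamma_r}$. ∎

**Proof of Lemma 5**

The bases form a graph with $v$ vertices, $b$ distinct edges, $c\le2$ components and cycle rank $\zeta=b-v+c$. Call its vertices *visited*. Let $\ell(g)$ be the number of cells with the same base as $g$, and let $T_g$ be the set of visited points among the $r+2$ points of $g$.

Let $f$ be the number of unvisited anchors. By admissibility, each such anchor $a$ lies in $d(a)\ge2$ cells. If $d(a)=2$, call $a$ *clean* and call its two cells *partners*. The spokes of one partner at $a$ must be pairs of the other. Hence

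$$\text{if $g,h$ are partners, both bases lie in }T_g\cap T_h. \tag{5}$$

Give an anchor cost $1$ if it is visited, and cost $1-2/d(a)$ otherwise. Clean anchors cost $0$, and all others cost at least $1/3$. Define

$$\varepsilon(g)=1-\frac2{\ell(g)}+\sum_{a\in I_g}\operatorname{cost}(a),\qquad \Delta=\zeta+\frac12\sum_g\varepsilon(g).$$

Summing over the cells gives $\sum_g\varepsilon(g)=2p(r+1)-2b-2f$. So $\Delta$ is an integer, and the number of points is

$$v+f=p(r+1)+c-\Delta.$$

We claim that $\varepsilon(g)\ge1/3$ except in two cases, in both of which $\varepsilon(g)=0$.

- *Type I:* $\ell(g)=2$ and all anchors are clean.
- *Type II:* $\ell(g)=1$, one anchor is visited and the others are clean.

The claim is immediate unless $\ell(g)=1$ and no anchor is visited. In that case $T_g$ is the base of $g$, so by (5) a partner would have the same base, which is impossible. Thus no anchor is clean, and $\varepsilon(g)\ge r/3-1\ge1/3$.

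It follows that $0\le\zeta\le\Delta$, and that at most $6\Delta$ cells are of neither type. By (5), the only partner of a type I cell is the other cell with its base. Hence type I cells come in pairs of twins.

It remains to count type II cells. Call such a cell *regular* if it has a type II partner. Any other type II cell has a partner of neither type, and a cell has at most $r$ partners. So the *exceptional* cells, meaning those that are neither twins nor regular, number at most $6(r+1)\Delta$.

Let $g$ be regular, with type II partner $h$. Their bases differ, so (5) shows that $T_g=T_h$ is the union of the two bases. Write $\{i,j\}$ for the base of $g$ and $\{i,w\}$ for that of $h$. Then $\{i,w\}$ is a spoke of $g$, so it is a pair of some cell $g'\neq g$. This cell is not a twin, because every pair of a twin contains an unvisited point.

Suppose that $g'$ is regular, with type II partner $h'$. Then $T_{g'}=T_{h'}=\{i,w,x\}$ for some $x$. The base of $g'$ is not $\{i,w\}$, since a base is not a pair of its own cell. There are two possibilities.

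- The base of $h'$ is not $\{i,w\}$ either. Then $\{i,x\}$ and $\{w,x\}$ are both bases.
- The base of $h'$ is $\{i,w\}$. Then $h'=h$ and $x=j$. Since $\ell(g)=1$, the base of $g'$ is $\{j,w\}$.

In both cases $\{i,w\}$ lies in a triangle of bases.

We conclude that the base of $h$ is a pair of an exceptional cell or lies in a triangle. At most $3\zeta$ edges lie in triangles, because the span of the triangles in the cycle space has a basis of at most $\zeta$ triangles. The base of $h$ determines $h$, which has at most $r$ partners. Hence there are $O_r(\Delta)$ regular cells, and $O_r(\Delta)$ cells that are not twins.

Finally, $b$ is at least the number of twin pairs, so $v\ge b-\zeta\ge p-O_r(\Delta)$. ∎

**Proof of Lemma 6**

Expanding $\operatorname{tr}N^p$ gives two closed walks of length $p$, one for each coordinate of a node. An entry $(V_k)_{ii'}$ expands over walks

$$i=i_0,\ i_1,\ \ldots,\ i_k=i'_k,\ \ldots,\ i'_1,\ i'_0=i'.$$

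So $\operatorname{tr}(V_kV_k^T)^q$ gives one closed walk with $2p$ steps, where $p=2kq$. In both cases the trace is a sum over configurations of a product of $p$ factors $\psi(g,h)$, and each step supplies one argument of one factor. We show that, for $p\le2q^2$ and large $s$,

$$\sum_{\text{configurations}}\Big|\mathsf E\prod\psi(g,h)\Big|\le s^3(4\sigma)^p. \tag{6}$$

*The size of a term.* If a spoke $e$ belongs to no other cell, the product is $X_e$ or $Y_e$ times an independent quantity, so its mean is zero. We may therefore assume that the configuration is admissible, with defect $\Delta$.

The variables on the pairs of two twins occur in no other cell. If the two twins are the arguments of one factor, that factor is centered and independent of the rest, and the term vanishes.

Otherwise, bound by a constant each of the at most $K\Delta$ factors that involve a non-twin. Each remaining factor has second moment $\gamma_r$ by (4), and each of the independent vectors $(X_e,Y_e)$ enters at most two of them. Finner's inequality [17] states that in this situation the mean absolute value of the product is at most the product of the $L^2$ norms. As $\gamma_r\ge1$, the term is at most $C^\Delta\gamma_r^{p/2}$.

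*The number of terms.* We use the Füredi–Komlós bound [16, Lemma 2.1.23]. Up to relabeling, there are at most $2^LL^{3(L-2v+2)}$ closed walks of length $L$ on $v$ points, loops allowed, that use each of their edges at least twice. For $L=2v-2$ this is the usual bound on the Catalan number.

First specify the steps that carry non-twins, and which of those have a base used only once. There are at most $(4p+1)^{K\Delta}$ choices. Replace each once-used step $i\to j$ by $i\to j\to i\to j$. If there are two walks, join their starting points by a step and its reverse. The result is a closed walk of the kind above, from which the original walks can be recovered. By Lemma 5, its length satisfies

$$L\le\min\{6p+2,\ 2p+2K\Delta+2\},\qquad L-2v+2\le4K\Delta+4.$$

So the walks have at most $4^p(Cp)^{C(\Delta+1)}$ patterns up to relabeling. These choices also determine which twins belong together.

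Next, specify which anchors of non-twins coincide with one another or with visited points. There are at most $(Cp)^{rK\Delta}$ choices.

Finally, choose the labels. If there are $t$ twin pairs, their anchor sets can be chosen in at most $\binom sr^t$ ways, and every other point in at most $s$ ways. Since $p-t\le K\Delta$, the number of labelings is at most

$$s^{p(r+1)+2-\Delta-rt}\binom sr^t\le C^\Delta s^{2-\Delta}\Big(s\binom sr\Big)^p.$$

The left side of (6) is therefore at most

$$s^2(4\sigma)^p\sum_{\Delta\ge0}(Cp)^{C(\Delta+1)}s^{-\Delta}.$$

As $p$ is polylogarithmic in $s$, this proves (6).

Apply Markov's inequality to $\operatorname{tr}N^{2q}$ and to each $\operatorname{tr}(V_kV_k^T)^q$. The total failure probability is at most $(q+1)s^3(4/5)^{2q}=s^{-\omega(1)}$. ∎

**Proof of Lemma 7**

We use the following case of [18, Theorem 14]. Let $G$ be a fixed graph with no isolated vertices whose two roots are joined by a path. Then, for every $\epsilon\in(0,1)$, we have $\|\Phi_G\|\le C_G\log^{C_G}(8s/\epsilon)$ with probability at least $1-\epsilon$. Integrating the tail shows that $\Phi_G$ is tame.

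Each letter is an edge or is 2-connected, so the letters of a word are the blocks of its graph. Distinct words therefore give non-isomorphic rooted graphs, and $\operatorname{aut}$ is multiplicative over letters. The product of a monomial in $X$ and a monomial in $Y$ has mean zero unless their edge sets agree. When they agree, the mean is $\rho$ raised to the number of edges. Counting labelings gives the last assertion of the lemma.

For the product rule, assume $w\ne\emptyset$. The entry $(\Phi_a\Phi_w)_{il}$ is a sum over a point $j$, a copy of $a$ from $i$ to $j$, and a copy of $w$ from $j$ to $l$. The terms in which the copies meet only at $j$ sum to exactly $(\Phi_{aw})_{il}$.

Now fix a pattern in which they share $h\ge1$ further vertices. Repeated edges cancel, because $X_e^2=1$. Let $y$ be the number of vertices, other than $i$ and $l$, that become isolated. Let $U$ be the number of vertices of $aw$. The squared normalizing factor is of order $s^{-(U-1)}$. In the expected squared Frobenius norm, each of these $y$ isolated vertices contributes $O(s^2)$ and every other vertex contributes $O(s)$, by orthonormality of monomials. So the matrix $M$ of this pattern satisfies

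$$s^{-1}\mathsf E\|M\|_F^2=O\big(s^{-1}s^{-(U-1)}s^{U-h+y}\big)=O(s^{y-h}).$$

Only $j$ and the shared vertices can become isolated.

*Suppose $i$ is not shared.* Then $a=\overline H$, and the shared vertices lie in $H$. They keep their edges to $i$, so only $j$ can become isolated. That requires all of $H$ to be shared, which forces $h\ge2$. Hence $y\le h-1$.

*Suppose $i$ is shared.* Then $y\le h$, with equality only if $j$ and all shared vertices other than $i$ become isolated. In that case $j$ has the same neighbors in both copies. If $a=\circ$, the first letter of $w$ is the same edge. If $a=\overline H$, the first letter of $w$ has the same non-root vertices as $a$. Their isolation forces its other root to be $i$ and its inner edges to be those of $H$.

Thus $y=h$ only when $w=aw'$ and the copy of $a$ retraces the first letter of $w$. Let $a$ have $t$ non-root vertices. For each labeling of $w'$ there are $(1+O(1/s))\operatorname{aut}(a)s^{t+1}$ such terms, so they sum to $(1+O(1/s))\Phi_{w'}$.

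All other patterns have $y\le h-1$. The error matrix in the lemma therefore has $s^{-1}\mathsf E\|\cdot\|_F^2=O(1/s)$. It is a combination of tame matrices, so it is small. ∎

**Proof of Lemma 8**

Expand $F$ in the signs that involve its first node:

$$F=\sum_{\alpha,\beta\subseteq\{1,\ldots,r\}}F_{\alpha\beta}\prod_{a\in\alpha}X_{i_0i_a}\prod_{b\in\beta}Y_{i'_0i'_b}.$$

Here $F_{\alpha\beta}$ depends only on the measurements among the last $r$ nodes. Centering means that $F_{\alpha\beta}=0$ whenever $\alpha$ or $\beta$ is empty. Let $d$ be the least value of $|\alpha|+|\beta|$ with $F_{\alpha\beta}\not\equiv0$, and put $\widetilde W=s^{-(2r+1-d/2)}W$.

Expand each product $F_{\alpha\beta}F_{\alpha'\beta'}$ in multilinear monomials. This writes $\widetilde W$ as a fixed linear combination of terms

$$s^{-(|\alpha|+|\beta|+|\alpha'|+|\beta'|-2d)/4}\;M_{\alpha\alpha'D}(X)\otimes M_{\beta\beta'D'}(Y), \tag{7}$$

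where $D,D'$ are edge sets on $\{1,\ldots,r\}$. The matrix $M_{\alpha\alpha'D}(X)$ has zero diagonal, and its $(i,j)$ entry is

$$s^{-r-\frac12+\frac{|\alpha|+|\alpha'|}4}\sum_{i_1,\ldots,i_r}\ \prod_{a\in\alpha}X_{ii_a}\prod_{a\in\alpha'}X_{ji_a}\prod_{\{a,b\}\in D}X_{i_ai_b}.$$

The sum runs over distinct points other than $i$ and $j$.

Let $G$ be the rooted graph of this monomial, with isolated vertices removed, and let $t$ be its number of non-root vertices. Put $\delta=t-(|\alpha|+|\alpha'|)/2\ge0$. Summing over the unused indices gives

$$M_{\alpha\alpha'D}=\big(\sqrt{\operatorname{aut}(G)}+O(1/s)\big)\,s^{-\delta/2}\,\Phi_G.$$

This matrix is tame. If the roots are connected, that follows from the bound of [18] stated above. If they are not, then $\alpha$ and $\alpha'$ are disjoint and nonempty, so $\delta\ge1$. In that case $s^{-1/2}\|\Phi_G\|\le s^{-1/2}\|\Phi_G\|_F$, which has bounded moments of every order by the Bonami hypercontractive inequality.

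Since $s^{-1}\mathsf E\|\Phi_G\|_F^2=O(1)$, the matrix is small whenever $\delta>0$. Moreover, $\delta=0$ exactly when $\alpha=\alpha'$ and all edges of $D$ lie inside $\alpha$. Then $G=\overline H$ for the graph $H=(\alpha,D)$.

The power of $s$ in (7) is never positive. So a term can be absorbed into $\mathcal E$ unless $\delta=0$ in both factors and $|\alpha|+|\beta|=d$. The remaining terms have the stated form, and their $O(1/s)$ corrections are also absorbed into $\mathcal E$.

Finally, take $\alpha,\beta$ that attain $d$, and let $H,H'$ be edgeless on $|\alpha|$ and $|\beta|$ vertices. Only terms with $D=D'=\emptyset$ contribute to $c_{HH'}$. Each contributes a positive multiple of the mean of a square, and one of these is $\mathsf EF_{\alpha\beta}^2>0$. Hence $c_{HH'}>0$. ∎

**Proof of Corollary 3**

Put $x=\rho^2$, $L=\log(1/x)$ and $b_f=x^{2f}(1+x)^{\binom f2}/f!$. Then $r_0$ is the least $f\ge1$ with $b_f\ge1/4$. All limits below are as $x\to0$.

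Fix $\epsilon\in(0,1]$. We have $b_f^{1/f}\le x^2e^{1+xf/2}/f$. This is at most $e^{3/2}x^2$ for $f\le1/x$, and at most $e\,x^{\epsilon/2}$ for $1/x\le f\le(6-\epsilon)L/x$. Hence

$$\sum_{1\le f\le(6-\epsilon)L/x}b_f\to0.$$

At $f=\lceil(6+\epsilon)L/x\rceil$, on the other hand,

$$b_f^{1/f}\ge x^2(1+x)^{(f-1)/2}/f=x^{-\epsilon/2+o(1)}.$$

So $r_0=(6+o(1))L/x$, which is the stated formula for $m_0$.

The ratio $b_{f+1}/b_f=x^2(1+x)^f/(f+1)$ increases for $f\ge1/x$, and equals $x^{-2+o(1)}$ at $f=\lfloor5L/x\rfloor$. Together with $b_{r_0-1}<1/4\le b_{r_0}$, this gives

$$\sum_{f=1}^{r_0-1}b_f\le\frac14+o(1),\qquad \inf_{f>r_0}b_f\to\infty. \tag{8}$$

By Burnside's lemma,

$$\gamma_r=\frac1{r!}\sum_{\tau}\prod_O\big(1+x^{|O|}\big),$$

where $\tau$ runs over the permutations of $r$ points and $O$ over the orbits of $\tau$ on pairs. The identity alone gives $\Lambda_r\ge b_r$. By (8), Theorem 1 applies to all $r>r_0$ when $x$ is small.

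For the other direction, let $r\le r_0$. At most $r!/f!$ permutations have exactly $f$ fixed points. For such a permutation, put $k=r-f$. The pairs not contained in its fixed set form at most $k/2$ orbits of size one and at most $kr/2$ larger orbits. These contribute at most $\exp(k(x+rx^2)/2)$ to the product, which is at most $2^k$ for small $x$. Therefore

$$\Lambda_r\le\sum_{f=0}^r(2x^2)^{r-f}b_f.$$

Summing over $2\le r<r_0$ and using (8),

$$\Gamma_{r_0-1}\le x+8x^4+2\sum_{f=1}^{r_0-1}b_f\le\frac12+o(1).$$

Since $\Gamma_r$ increases with $r$, Theorem 2 applies to all $r<r_0$. ∎
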